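# Twice the Rank: Exact Neuron Sparsity of Hyperbolic Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay makes a factorized layer low rank, but it does not make the layer smaller: the learned directions stay spread over all hidden neurons. We ask how many neurons survive under Hyperbolic Aware Minimization (HAM). Its penalty is smooth and strictly convex, and it was expected to need a large strength $\alpha$ to produce sparsity. We prove that an arbitrarily small $\alpha>0$ suffices. If weight decay selects rank $r$ in matrix regression, then from almost every initialization the HAM flow drives all but at most $2r$ neurons exactly to zero. The admissible range of $\alpha$ is explicit and independent of the width and the dimensions, and the factor $2$ is optimal. The result follows from a bound for a factorized layer inside any smooth model, in terms of the rank of the loss gradient. A linear bound of this kind holds precisely when $\alpha$ times the largest weight is below $(\sqrt5-1)/2$. For layers with few outputs or few training inputs, we obtain a linear bound for every $\alpha$.

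## 1 Introduction

Many models contain a product $UV^\top$ of two trainable matrices. Examples are low-rank adapters, the query–key and value–output pairs of attention heads, and consecutive layers of linear networks. The cost of such a layer is proportional to its width $h$, the number of columns of $U$ and $V$. Weight decay reduces the rank of the product, but it is blind to rotations of the hidden space. A layer of rank $r\ll h$ therefore still uses all $h$ neurons.

HAM (Jacobs et al., 2025) follows each gradient step with a multiplicative step of strength $\alpha$. Its authors show that weight decay then acts through a penalty $M_\alpha$ that is quadratic near zero and linear at infinity. This penalty has no kink that could threshold a weight. From an analysis of linear regression, they conclude that HAM needs a large $\alpha$, or a separate pruning method, to produce sparsity (their Remark 4.7).

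However, $M_\alpha$ is not rotation invariant. Along the rotations of a factorized layer nothing competes with it, however small $\alpha$ is. This raises the question: **how many neurons does HAM keep?** Table 1 gives the answer.

*Table 1: Active neurons at convergence. Here $\kappa$ is $\alpha$ times the largest absolute weight of the layer. In the three middle rows, $r$ is the rank of the loss gradient with respect to $UV^\top$.*

| Setting | Active neurons |
|---|---|
| $\alpha=0$, Gaussian initialization | all $h$, unless the layer vanishes |
| $0<\kappa<1/(42r+21)$ | at most $2r$ |
| $0<\kappa<(\sqrt5-1)/2$ | at most $C(\kappa)\,r$ |
| $\kappa\ge(\sqrt5-1)/2$ | can exceed any multiple of $r$ |
| any $\alpha>0$, with $r$ outputs or $r$ training inputs | at most $400(1+\kappa)^2r$ |

We make the following contributions:

- We bound the number of active neurons of a factorized layer in any smooth model, with no dependence on its width or dimensions (Theorems 4.2 and 4.4).
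- We show that the factor $2$ and the threshold $(\sqrt5-1)/2$ are both optimal (Theorems 4.3 and 4.6).
- For matrix regression, we give an explicit range of $\alpha$ in which HAM approximates the weight decay solution with at most twice as many neurons as its rank (Theorem 4.5).

## 2 Related work

**Hyperbolic optimizers.** The flow and the penalty $M_\alpha$ are due to Jacobs et al. (2025, Theorem 4.2 and Appendix B.1). Jacobs, Jain and Burkholz (2026) develop related optimizers for transformers. Closest to our question, Jacobs and Montúfar (2026) show that hyperbolic mirror flow on two-layer homogeneous classifiers leads to a margin problem with a concave cost per neuron. Their result concerns diverging weights. We count neurons at finite weights, including the regime in which the geometry is almost Euclidean.

**Weight decay and rank.** Weight decay on two factors is equivalent to a nuclear norm penalty (Srebro et al., 2004), which also affects attention layers (Kobayashi et al., 2024). It determines the factors only up to rotation (Kunin et al., 2019). We borrow from this literature the observation that a zero column yields a dual certificate (Haeffele and Vidal, 2020).

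**Concave penalties.** A concave cost per neuron bounds the width by forcing the contributions of the neurons to be linearly independent (Pieper and Petrosyan, 2022). For $p\times q$ matrices $u_jv_j^\top$, independence allows $pq$ neurons. It would still allow order $r^2$ if both factors had rank exactly $r$. Our bounds are linear in $r$ and do not assume that the factors have low rank.

**Maximization over rotations.** To first order in $\alpha$, the penalty rewards the entrywise $L_3$ norm. Maximizing $L_4$ and $L_3$ norms over rotations is used in dictionary learning (Zhai et al., 2020; Shen et al., 2020). Jin (2026) excludes spurious $L_4$ maxima on the orthogonal group with an explicit second-order ascent direction. We also test with explicit rotations, but our question arises only when there are more neurons than directions.

## 3 Motivation and derivation of the rotation test

**Gradient flow of HAM.** For weight decay $\beta>0$ and $\alpha\ge0$, the flow is
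$$\dot\theta=-(1+\alpha|\theta|)\odot\nabla f(\theta)-\beta\theta=-(1+\alpha|\theta|)\odot\nabla F_\alpha(\theta),\tag{1}$$
where $F_\alpha=f+\beta M_\alpha$ and
$$M_\alpha(\theta)=\sum_i\frac{\alpha|\theta_i|-\log(1+\alpha|\theta_i|)}{\alpha^2}=\tfrac12\|\theta\|_2^2-\tfrac\alpha3\|\theta\|_3^3+O(\alpha^2).$$
The penalty is $C^2$. We call $\theta$ *stable* if $\nabla F_\alpha(\theta)=0$ and $\nabla^2F_\alpha(\theta)\succeq0$.

**Factorized layers.** Let $\theta=(U,V,\omega)$ with $U\in\mathbb R^{p\times h}$ and $V\in\mathbb R^{q\times h}$, where $\omega$ collects all other parameters. We assume $f(\theta)=\mathcal L(Z,\omega)$ with $Z=UV^\top$ and $\mathcal L\in C^2$.

Stack the factors as $W=\binom UV$. Neuron $j$ is the column $w_j$, and it is *active* if $w_j\ne0$. We write $k$ for the number of active neurons. Set
$$E=\nabla_Z\mathcal L,\qquad \kappa=\alpha\max_{ij}|W_{ij}|,\qquad \mu=\frac1{1+\kappa}.$$
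The metric $g_{ij}=1/(1+\alpha|W_{ij}|)$ has entries in $[\mu,1]$.

**Optimality conditions.** Define
$$T=I+\frac1\beta\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad N=(1-g)\odot W,\qquad \Lambda=W^\top TW,\qquad d_j=\Lambda_{jj}.$$
At a critical point $TW=N$. The columns $n_j$ of $N$ therefore satisfy
$$d_j=\sum_i(1-g_{ij})W_{ij}^2,\qquad |n_j|^2\le(1-\mu)d_j.\tag{2}$$
For $\alpha>0$, every active neuron has $d_j>0$. In a direction $\dot W$, with $\dot Z=\dot UV^\top+U\dot V^\top$, the Hessian is
$$\nabla^2F_\alpha[\dot W]=\nabla_Z^2\mathcal L[\dot Z]+\beta\Big(\operatorname{tr}\dot W^\top T\dot W-\sum_{ij}(1-g_{ij}^2)\dot W_{ij}^2\Big).\tag{3}$$
Since $1-g_{ij}^2\ge(1+\mu)(1-g_{ij})$, Cauchy–Schwarz gives, for every active $j$ and every vector $y$,
$$\sum_i(1-g_{ij}^2)y_i^2\ge(1+\mu)\langle n_j,y\rangle^2/d_j.\tag{4}$$

**Lemma 3.1 (Rotation test).** *Let $\alpha>0$, let $\theta$ be stable, and delete the inactive columns of $W$. Then $\Lambda$ has at most one negative eigenvalue. For every $j$ and $z\perp e_j$,*
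$$(1+\mu)(e_j^\top\Lambda z)^2/d_j\le z^\top\Lambda z+d_j|z|^2.\tag{5}$$
*Consequently,*
$$\Lambda+d_jI\succeq\Big(1+\frac1{2+\kappa}\Big)d_j\,e_je_j^\top.\tag{6}$$

*Proof.* For skew-symmetric $K$, the direction $\dot W=WK$ has $\dot Z=0$. By (3),
$$\operatorname{tr}K^\top\Lambda K\ge\sum_{ij}(1-g_{ij}^2)(WK)_{ij}^2\ge0.$$
Rotating in the plane of two eigenvectors shows that any two eigenvalues of $\Lambda$ have a nonnegative sum.

Next take $K=ze_j^\top-e_jz^\top$. The trace equals the right side of (5), and column $j$ of $WK$ is $Wz$. Thus (4) gives (5). Finally, for $\zeta=z+te_j$ and $b=e_j^\top\Lambda z$,
$$\zeta^\top(\Lambda+d_jI)\zeta\ge(1+\mu)b^2/d_j+2tb+2d_jt^2\ge\Big(2-\frac1{1+\mu}\Big)d_jt^2,$$
which is (6). $\square$

**Corollary 3.2.** *For every $\alpha>0$, a stable point has $k\le(2+\kappa)\operatorname{rank}W$.*

*Proof.* Let $\zeta$ be the projection of $e_j$ onto $\ker W$, and let $\pi_j=\zeta_j=|\zeta|^2$. Taking $z=\zeta-\pi_je_j$ in (5) gives $(1+\mu)\pi_j^2\le\pi_j$. Hence $k-\operatorname{rank}W=\sum_j\pi_j\le k/(1+\mu)$. $\square$

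**Interpretation.** The leverage $1-\pi_j$ is the share of one dimension that neuron $j$ carries. For small $\kappa$, the test says that *a neuron carrying less than half a dimension is unstable.* The constant comes from $1-g^2\approx2(1-g)$, that is, from the linear growth of HAM's inverse metric.

**Remark 3.3.** Corollary 3.2 does not yet answer the question, because the rank of $W$ can jump as soon as $\alpha>0$. We need a version for approximate rank. The obstacle is that the scales $d_j$ can differ by arbitrarily large factors, so an error that is negligible for one neuron can dominate another. Lemma B.1 handles all scales at once with the Golden–Thompson inequality.

## 4 Theory: Counting the active neurons

**Convergence of HAM.** We first connect stable points to training and record the behavior of ordinary weight decay.

**Theorem 4.1.** *Let $\mathcal L$ be real analytic and bounded below. For every $\alpha\ge0$ the flow (1) converges, and for almost every initialization its limit is stable. If $\alpha=0$ and $W$ is initialized with i.i.d. centered Gaussian entries, independently of $\omega$, then almost surely $k\in\{0,h\}$ at the limit.*

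*Proof.* See Appendix B.1. $\square$

**From rank to width.** For $\alpha=0$ we have $TW=0$. The rank of the layer is then at most the number of singular values of $E$ that equal $\beta$. Under HAM, the singular values near or above $\beta$ control the number of neurons.

**Theorem 4.2.** *Let $\alpha>0$ and let $\theta$ be stable. Suppose $\sigma_{r+1}(E)\le(1-\gamma)\beta$ for some $\gamma\in(0,1]$.*

1. *We have $(2-21\kappa/\gamma)\,k\le4r+1$. In particular, $k\le2r$ if $\kappa<\gamma/(42r+21)$.*
2. *If $\kappa(2+\kappa)<\gamma(1+\kappa)$, then $k\le Cr$, where $C$ depends only on $\kappa$ and $\gamma$.*

*Proof.* See Appendix B.2. $\square$

One can always take $r=\operatorname{rank}E$ and $\gamma=1$. The condition in part 2 then reads $\kappa<(\sqrt5-1)/2$. For example, in a linear network of any depth with $r$ outputs, $\operatorname{rank}E\le r$ for every pair of consecutive layers. The theorem thus applies to all hidden layers.

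**Optimality of the constants.** Both constants are already attained by the square loss.

**Theorem 4.3.** *Let $\kappa>0$ and $\rho>2$ satisfy*
$$(1-\kappa-\kappa^2)\,\rho<2+\kappa+2\kappa(1+\kappa)^2.\tag{7}$$
*There is a sequence of problems $f=\frac12\|UV^\top-Y\|_F^2$, with suitable $\alpha,\beta>0$, and strict local minimizers of $F_\alpha$ with this value of $\kappa$, such that $k/\operatorname{rank}E\to\rho$.*

*Proof.* See Appendix B.5. $\square$

For every $\kappa>0$, some $\rho>2$ satisfies (7). For $\kappa\ge(\sqrt5-1)/2$, every $\rho>2$ does.

**Large $\alpha$.** The targets in Theorem 4.3 are tuned so that the gradient has low rank at one point. When the low rank is built into the problem, the threshold disappears.

**Theorem 4.4.** *Let $\alpha>0$ and let $\theta=(U,V,\omega)$ be stable. Suppose $\mathcal L(Z,\omega)=\mathcal L(ZP,\omega)$ for all $Z$, where $P$ is an orthogonal projection of rank $r$. Then*
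$$k\le400(1+\kappa)^2r.$$
*The same holds with $PZ$ in place of $ZP$.*

*Proof.* See Appendix B.3. $\square$

This covers a layer whose training inputs span $r$ dimensions. It also covers every hidden layer of a linear network with $r$ outputs.

**Matrix regression.** So far the hypotheses refer to the limit point. For $f=\frac12\|UV^\top-Y\|_F^2$ they can be checked before training. Let $Z^*$ be the weight decay solution, obtained by replacing each singular value $\sigma$ of $Y$ with $(\sigma-\beta)_+$.

**Theorem 4.5.** *Let $Y\neq0$, $r\ge1$ and $\sigma_{r+1}(Y)\le(1-\gamma)\beta$ with $\gamma\in(0,1]$. Suppose*
$$0<\alpha<\min\Big\{\frac{2(\gamma\beta)^{3/2}}{\|Y\|_F^2},\ \frac{\gamma\sqrt\beta}{126\,r\,\|Y\|_F}\Big\}.$$
*For every width $h>2r$ and almost every initialization, the limit of HAM satisfies*
$$k\le2r,\qquad\|UV^\top-Z^*\|_F^2\le\frac{\alpha\|Y\|_F^3}{4\sqrt\beta}.$$

*Proof.* See Appendix B.4. $\square$

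If $Z^*\ne0$ and $\beta$ is not a singular value of $Y$, we can take $r=\operatorname{rank}Z^*$. The learned matrix then tends to the weight decay solution as $\alpha\downarrow0$, while at least $h-2r$ neurons are exactly zero. The factor $2$ remains necessary in this limit.

**Theorem 4.6.** *For all $\beta,\varepsilon>0$ there are a target with $\operatorname{rank}Y=\operatorname{rank}Z^*=r\geq 1$ and a width $h\ge(2-\varepsilon)r$ with the following property. For every sufficiently small $\alpha>0$, HAM keeps all $h$ neurons active from a nonempty open set of initializations.*

*Proof.* See Appendix B.5. $\square$

## 5 Conclusion

In a factorized layer, HAM converts the low rank induced by weight decay into exact neuron sparsity. Small $\alpha$ suffices, and the worst-case cost is two neurons per unit of rank.

The results concern limits of the gradient flow and give no convergence rate. They require that no nonlinearity separates the two factors, so they do not by themselves explain the ResNet experiments of Jacobs et al. (2025). The constants $21$ and $400$ are not optimized. The exact worst-case ratio for $0<\kappa<(\sqrt5-1)/2$ remains open.

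## A Known results

**Theorem A.1** (Golden, 1965; Thompson, 1965). *For symmetric $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.*

**Theorem A.2** (Łojasiewicz inequality; Kurdyka, 1998). *Let $F$ be $C^1$ and subanalytic. Near each point $\theta^\circ$, we have $|F-F(\theta^\circ)|^\nu\le C|\nabla F|$ for some $C>0$ and $\nu\in(0,1)$.*

**Theorem A.3** (Srebro et al., 2004; Cai et al., 2010). *We have $\|UV^\top\|_*\le\frac12\|W\|_F^2$, with equality exactly when $U^\top U=V^\top V$. The unique minimizer of $\frac12\|Z-Y\|_F^2+\beta\|Z\|_*$ is $Z^*$.*

In the equality case, $Z$ determines $WW^\top$. For matrix regression with $h\ge\operatorname{rank}Z^*$, the global minimizers of $F_0$ therefore form a single orbit $\{WO:O^\top O=I\}$.

**Lemma A.4** (Finsler). *Let $\mathcal Q_0,\mathcal Q_1$ be quadratic forms with $\mathcal Q_0\succeq0$. If $\mathcal Q_1$ is positive definite on $\ker\mathcal Q_0$, then $\mathcal Q_0+\beta\mathcal Q_1$ is positive definite for small $\beta>0$.*

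## B Proofs

### B.1 Convergence

*Proof of Theorem 4.1.* The function $F_\alpha$ is coercive, subanalytic and decreasing along (1). Trajectories are therefore bounded and satisfy $\dot F_\alpha\le-c|\nabla F_\alpha||\dot\theta|$ for some $c>0$. Near an accumulation point $\theta^\circ$, Theorem A.2 gives
$$|\dot\theta|\le-C'\tfrac{d}{dt}\big(F_\alpha-F_\alpha(\theta^\circ)\big)^{1-\nu}.$$
Hence the trajectory has finite length and converges to a critical point.

Saddle avoidance is standard (Lee et al., 2016), but our vector field $b$ is not $C^1$, so we give the argument. Let $\theta^\circ$ be critical and not stable. Put $D^\circ=\operatorname{diag}(1+\alpha|\theta^\circ|)$ and $L=-D^\circ\nabla^2F_\alpha(\theta^\circ)$. Since $\nabla F_\alpha(\theta^\circ)=0$,
$$b(\theta)-b(\theta')=L(\theta-\theta')+o(|\theta-\theta'|)\qquad\text{as }\theta,\theta'\to\theta^\circ.$$
We use the inner product given by $(D^\circ)^{-1}$, for which $L$ is self-adjoint and has a positive eigenvalue. Let $\lambda$ be the smallest positive one. Split the difference of two trajectories as $x_++x_-$ along the positive and nonpositive eigenspaces. In a small ball around $\theta^\circ$,
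$$\tfrac12\tfrac d{dt}\big(|x_+|^2-|x_-|^2\big)\ge\lambda|x_+|^2-\tfrac\lambda4\big(|x_+|^2+|x_-|^2\big)\ge\tfrac\lambda4\big(|x_+|^2-|x_-|^2\big).$$
Two trajectories that stay in the ball must thus satisfy $|x_+|\le|x_-|$. The points that stay in the ball lie on a Lipschitz graph of positive codimension, which is a null set. Countably many such balls cover the unstable critical points. The flow maps at integer times are locally bi-Lipschitz, so the initializations converging to unstable points form a null set.

For $\alpha=0$, the flow commutes with $W\mapsto WO$. The limit $W_\infty$ then has the same law as $W_\infty O$ for an independent, uniformly random orthogonal $O$. If $W_\infty\ne0$, almost surely no column of $W_\infty O$ vanishes. $\square$

### B.2 The counting lemma

**Lemma B.1.** *Let $A=A_0+R$ be a sum of symmetric $k\times k$ matrices with $\operatorname{rank}A_0\le r$ and $R\succeq0$. Suppose $a>0$, $\delta\ge0$ and $d_1,\dots,d_k>0$ satisfy, for every $j$,*
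$$A+d_jI\succeq(1+a)d_je_je_j^\top,\qquad A_{jj}\le d_j,\qquad R_{jj}\le\delta d_j.$$

1. *If $A$ has at most one negative eigenvalue, then $\big(8-\frac9{1+a}-20\delta\big)k\le4r+1$.*
2. *If $\delta<a$, then $k\le2r\big/\log^2\frac{1+a}{1+\delta}$.*

*Proof.* **Normalization.** Let $D=\operatorname{diag}(d_j)$ and $\hat A=D^{-1/2}AD^{-1/2}$. Let $x_1\ge\dots\ge x_k\ge0$ be the eigenvalues of the positive part $\hat A_+$. Weyl's inequalities give
$$\sum_{i>r}x_i\le\operatorname{tr}(D^{-1}R)\le\delta k.\tag{8}$$
We have $A\succeq-(\min_jd_j)I\succeq-D$, so $\hat A\succeq-I$. Since $\operatorname{tr}\hat A\le k$, it follows that $\sum_ix_i\le2k$. Under the hypothesis of part 1, $\sum_ix_i\le k+1$.

**Comparison across scales.** Put $A'=D^{1/2}\hat A_+D^{1/2}$, so that $A'\succeq A$ and $A'\succeq0$. Write $A'=\sum_i\lambda_i\xi_i\xi_i^\top$ with orthonormal $\xi_i$. Let $X$ be a random variable equal to $\lambda_i/d_j$ with probability $\langle\xi_i,e_j\rangle^2/k$.

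The first hypothesis also holds for $A'$. Testing it with $(A'+d_jI)^{-1}e_j$ gives $d_j[(A'+d_jI)^{-1}]_{jj}\le1/(1+a)$. Therefore
$$\mathbb EX=\frac1k\sum_ix_i,\qquad\mathbb E\frac1{1+X}\le\frac1{1+a}.\tag{9}$$
For $t,\epsilon>0$, Theorem A.1 yields
$$\operatorname{tr}e^{-t(A'+\epsilon D)}\le\sum_{ij}\langle\xi_i,e_j\rangle^2e^{-t(\lambda_i+\epsilon d_j)}.$$
Integrate using $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$, and subtract $\log\det D$. This gives
$$\sum_i\log(x_i+\epsilon)\ge k\,\mathbb E\log(X+\epsilon).\tag{10}$$

**Part 1.** Define $\psi(x)=u-1-\log u$ with $u=(10x+1)/21$. Let $B=\psi(0)=\log21-\frac{20}{21}$, so $B>2$. We claim that
$$\psi(x)\le\frac B4\,\frac{(x-2)^2}{1+x}=\frac B4\Big(x-5+\frac9{1+x}\Big)\qquad(x\ge0).\tag{11}$$
Indeed,
$$\frac{(1+x)\psi(x)}{(x-2)^2}=\Big(\frac{10}{21}\Big)^2\int_0^1\frac{t(1+x)}{1-t+tu}\,dt.$$
For $t>0$, the integrand is the reciprocal of a positive affine function of $1/(1+x)$. The ratio is thus convex in $1/(1+x)$, and is bounded by the larger of its two endpoint values. These are $B/4$ at $x=0$ and $10/21<B/4$ at $x=\infty$, which proves (11).

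By (10) with $\epsilon=1/10$ and the equality in (9), we have $\sum_i\psi(x_i)\le k\,\mathbb E\psi(X)$. Also $\psi\ge0$, and $\psi(x)\ge B-10x$ by convexity. Combining (8), (9) and (11),
$$(k-r)B-10\delta k\le\frac B4\Big(k+1-5k+\frac{9k}{1+a}\Big).$$
Multiplying by $4/B$ and using $B>2$ proves part 1.

**Part 2.** By Jensen's inequality and (9), $\mathbb E\log(1+X)\ge\log(1+a)$. Take $\epsilon=1$ in (10). For $i\le r$ use $\log(1+x_i)\le\sqrt{x_i}$, and for $i>r$ use concavity and (8). Then
$$k\log(1+a)\le\sqrt{2rk}+k\log(1+\delta),$$
which rearranges to the claim. $\square$

*Proof of Theorem 4.2.* The eigenvalues of $T$ are $1\pm\sigma_i(E)/\beta$ and possibly $1$. At most $r$ of them are below $\gamma$. Hence $T=T_0+T_1$ with $\operatorname{rank}T_0\le r$ and $0\preceq T_1\preceq T^2/\gamma$.

Delete the inactive columns and put $R=W^\top T_1W$. By (2), $R_{jj}\le|n_j|^2/\gamma\le(1-\mu)d_j/\gamma$. By Lemma 3.1, Lemma B.1 applies to $A=\Lambda$ with
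$$a=\frac1{2+\kappa},\qquad\delta=\frac{\kappa}{\gamma(1+\kappa)}.$$
Since $9/(1+a)\le6+\kappa$ and $\kappa+20\delta\le21\kappa/\gamma$, part 1 follows. The hypothesis of part 2 is exactly $\delta<a$. $\square$

### B.3 Few inputs or few outputs

*Proof of Theorem 4.4.* By transposition it suffices to treat $ZP$. Then $E=EP$, and the first term of (3) vanishes whenever $\dot ZP=0$. Delete the inactive columns and define
$$Q=\begin{pmatrix}I&E/\beta\\0&I-P\end{pmatrix},\qquad T_0=\begin{pmatrix}0&0\\0&P-E^\top E/\beta^2\end{pmatrix}.$$
Direct multiplication gives $T=T_0+Q^\top Q$, $Q^2=Q$, $T_0Q=0$ and $Q=\operatorname{diag}(I,I-P)\,T$.

Write $\Lambda=\Lambda_0+R$ with $\Lambda_0=W^\top T_0W$ and $R=W^\top Q^\top QW$. Then $\operatorname{rank}\Lambda_0\le r$. By (2), $R_{jj}\le|n_j|^2\le(1-\mu)d_j$, and so $(\Lambda_0)_{jj}\ge\mu d_j$.

The projection onto the row space of $PV$ has trace at most $r$. Call $j$ *light* if its diagonal entry $\ell_j$ is at most $\mu/17$. At most $17r/\mu$ neurons are not light. For light $j$, projecting $e_j$ onto $\ker PV$ and rescaling gives $z'\perp e_j$ with
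$$PV(e_j-z')=0,\qquad|z'|^2=\ell_j/(1-\ell_j)\le\mu/16.$$

Fix $z\perp e_j$, and choose $t$ so that $\xi=z-te_j$ satisfies $e_j^\top\Lambda_0\xi=0$. Put $v=-QW\xi$ and
$$\dot W=W(ze_j^\top-e_jz^\top)+v(e_j-z')^\top.$$
The lower block of $v$ lies in $\ker P$, so $\dot ZP=0$. Column $j$ of $\dot W$ is $y=tw_j+(I-Q)W\xi$. Since $T(I-Q)=T_0$,
$$\langle n_j,y\rangle=td_j,\qquad y^\top Ty=t^2d_j+\xi^\top\Lambda_0\xi.$$
The other columns contribute
$$d_j|z|^2+2\langle z,z'\rangle\langle n_j,v\rangle+|z'|^2|v|^2\le2d_j|z|^2+\tfrac\mu8\,\xi^\top R\xi$$
to the trace in (3). Stability and (4) now give
$$\mu t^2d_j\le\xi^\top\big(\Lambda_0+\tfrac\mu8R\big)\xi+2d_j|z|^2.$$

Let $\zeta=z+\tau e_j=\xi+(\tau+t)e_j$. Then
$$\zeta^\top\Lambda_0\zeta\ge\xi^\top\Lambda_0\xi+\mu(\tau+t)^2d_j,\qquad\xi^\top R\xi\le2\zeta^\top R\zeta+2(\tau+t)^2d_j.$$
Therefore
$$\zeta^\top\big(\Lambda_0+\tfrac\mu4R+2d_jI\big)\zeta\ge d_j\big(2\tau^2+\mu t^2+\tfrac34\mu(\tau+t)^2\big)\ge\big(2+\tfrac37\mu\big)d_j\tau^2.$$
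Apply part 2 of Lemma B.1 to the principal submatrix of $\frac12\Lambda_0+\frac\mu8R$ on the light neurons, with $a=3\mu/14$ and $\delta=\mu/8$. Here $\log\frac{1+a}{1+\delta}\ge\frac{a-\delta}{1+a}\ge\frac{5\mu}{68}$. Thus $k\le370r/\mu^2+17r/\mu\le400r/\mu^2$. $\square$

### B.4 Matrix regression

*Proof of Theorem 4.5.* By Theorem 4.1 it suffices to consider a stable point. Here $E=Z-Y$.

**Size of the weights.** Pairing $\nabla F_\alpha=0$ with $W$ gives
$$\beta\sum_{ij}g_{ij}W_{ij}^2=2\langle Y-Z,Z\rangle\le\tfrac12\|Y\|_F^2.\tag{12}$$
The largest entry yields $\kappa^2/(1+\kappa)\le\alpha^2\|Y\|_F^2/(2\beta)<1/2$, so $\kappa<1$. Moreover, $|N_{ij}|=\alpha g_{ij}W_{ij}^2$. Hence
$$\kappa\le\frac{\alpha\|Y\|_F}{\sqrt\beta}<\frac\gamma{126r},\qquad\|N\|_F\le\frac{\alpha\|Y\|_F^2}{2\beta}.$$

**Spectrum of the gradient.** Let $P_1,P_2$ project onto the orthogonal complements of the leading $r$ left and right singular vectors of $Y$. Put $W_\perp=\binom{P_1U}{P_2V}$. Pairing $TW=N$ with $W_\perp$, and using $\|P_1Y\|_{\rm op}\le(1-\gamma)\beta$, gives
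$$\|P_1Z\|_F^2+\|ZP_2\|_F^2+\gamma\beta\|W_\perp\|_F^2\le\beta\|N\|_F\|W_\perp\|_F.$$
It follows that $\|P_1Z\|_F\le\frac12\sqrt{\beta/\gamma}\,\|N\|_F\le\gamma\beta/2$. Thus $\sigma_{r+1}(E)\le\|P_1E\|_{\rm op}\le(1-\gamma/2)\beta$. Theorem 4.2, with $\gamma/2$ in place of $\gamma$, gives $k\le2r$.

**Accuracy.** Since $h>2r$, some neuron is inactive. Perturbing only that neuron in (3) shows $T\succeq0$, that is, $\|E\|_{\rm op}\le\beta$. The matrix $E^*=Z^*-Y$ satisfies $\|E^*\|_{\rm op}\le\beta$ and $\langle E^*,Z^*\rangle=-\beta\|Z^*\|_*$. By Theorem A.3 and (12),
$$\|Z-Z^*\|_F^2=\langle E-E^*,Z-Z^*\rangle\le\langle E,Z\rangle+\beta\|Z\|_*\le\frac\beta2\sum_{ij}(1-g_{ij})W_{ij}^2\le\frac\kappa4\|Y\|_F^2.$$
The last step uses $1-g_{ij}\le\kappa g_{ij}$. Inserting the bound on $\kappa$ completes the proof. $\square$

### B.5 Optimality

**A family of projections.** Both examples use the classical projections associated with parallel classes of an affine plane. Fix $\ell_0\in(0,1)$ and let $s\to\infty$ through primes. Index $h=s^2$ coordinates by $\mathbb F_s^2$, and choose $t=\lfloor\ell_0s\rfloor$ directions. Let $A_i$ be the $0/1$ matrix of the relation "lie on a common line in direction $i$", and let $J$ be the all-ones matrix.

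We have $A_i^2=sA_i$, $A_iJ=sJ$, and $A_iA_{i'}=J$ for $i\ne i'$. Hence
$$\Pi=\sum_{i=1}^t\big(A_i/s-J/s^2\big)$$
is an orthogonal projection with $\Pi J=0$. Its diagonal entries equal $\ell=t(s-1)/s^2\to\ell_0$, so its rank is $\ell h$. Its off-diagonal entries are $x_1=(s-t)/s^2$ and $x_2=-t/s^2$.

Let $\varphi$ be a function with $\varphi(x_1),\varphi(x_2)=O(s^{-2})$, applied entrywise. Linear interpolation at $x_1,x_2$ gives
$$\varphi(\Pi)=(\varphi(\ell)+o(1))I+o(1)\Pi+cJ,\qquad c=s\,x_1|x_2|\Big(\frac{\varphi(x_1)}{x_1}-\frac{\varphi(x_2)}{x_2}\Big)=O(1/h).\tag{13}$$

For skew $K$ put $K_1=\Pi K(I-\Pi)$. Since $\Pi K\Pi$ is skew, $(\Pi K)_{jj}=\langle K_1,\Pi e_je_j^\top(I-\Pi)\rangle$. The Gram matrix of the matrices $\Pi e_je_j^\top(I-\Pi)$ is $\ell I-\Pi\odot\Pi$. Applying (13) to $\varphi(x)=x^2$, for which $c>0$, we obtain
$$\sum_j(\Pi K)_{jj}^2\le\big(\ell(1-\ell)+o(1)\big)\|K_1\|_F^2.\tag{14}$$
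All $o(1)$ terms are uniform in $K$.

*Proof of Theorem 4.3.* **The critical point.** Take $\ell_0=1/\rho<1/2$ and $\alpha=1$. Define
$$H=(\kappa\mu/\ell)\Pi,\qquad U=V=H/(1-|H|)\quad\text{entrywise}.$$
The diagonal entries of $U$ equal $\kappa$, and the others are $O(1/s)$. Writing $g$ for the metric of the block $U$, we have $g\odot U=H$. By (13),
$$U-H=(\kappa^2\mu+o(1))I+o(1)\Pi+cJ.\tag{15}$$
Here $c\ge0$, because $x_1\ge|x_2|$ and the relevant $\varphi(x)/x$ increases with $|x|$. For large $s$, the matrix $U$ is therefore positive definite, has bounded operator norm and commutes with $H$.

Set $Y=U^2+\beta HU^{-1}$. Then $E=-\beta HU^{-1}$, so $(U,V)$ is critical. It has $k=h$ and $\operatorname{rank}E=\ell h$.

**Reduction to rotations.** The Hessian is $\|\dot UU+U\dot V^\top\|_F^2+\beta\mathcal Q$, where
$$\mathcal Q=-2\langle HU^{-1},\dot U\dot V^\top\rangle+\sum_{ij}g_{ij}^2(\dot U_{ij}^2+\dot V_{ij}^2)$$
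does not depend on $\beta$. The first term vanishes exactly when $\dot U=U(K+S)$ and $\dot V=U(K-S)$, with $K$ skew and $S$ symmetric. On this subspace,
$$\tfrac12\mathcal Q=\Big[\operatorname{tr}(SHUS)+\sum_{ij} g_{ij}^2(US)_{ij}^2\Big]+\Big[\operatorname{tr}K^\top U(U-H)K-\sum_{ij}(1-g_{ij}^2)(UK)_{ij}^2\Big].$$
The first bracket is positive for $S\ne0$, since $HU\succeq0$.

**Positivity along rotations.** By (15),
$$\operatorname{tr}K^\top U(U-H)K\ge\kappa^3\mu^2\big(\kappa\|K\|_F^2+\rho\|K_1\|_F^2\big)-o(1)\|K\|_F^2.$$
The weights $1-g_{ij}^2$ are $o(1)$ off the diagonal and equal $\kappa(2+\kappa)\mu^2$ on it. Moreover,
$$(UK)_{jj}=(\kappa\mu\rho+o(1))(\Pi K)_{jj}+c(JK)_{jj},\qquad\sum_jc^2(JK)_{jj}^2\le c^2h\|K\|_F^2=o(1)\|K\|_F^2.$$
By (14),
$$\sum_{ij}(1-g_{ij}^2)(UK)_{ij}^2\le\kappa^3\mu^4(2+\kappa)(\rho-1)\|K_1\|_F^2+o(1)\|K\|_F^2.$$
Condition (7) is equivalent to $\mu^2(2+\kappa)(\rho-1)-\rho<2\kappa$. Since $\|K\|_F^2\ge2\|K_1\|_F^2$, the second bracket is positive definite for large $s$. By Lemma A.4, the Hessian is positive definite for sufficiently small $\beta$. $\square$

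*Proof of Theorem 4.6.* Take $\ell_0\in(1/2,1)$ with $1/\ell_0>2-\varepsilon$, and let $Y=(1+\beta)\Pi$. Then $Z^*=\Pi$. The global minimizers of $F_0$ form the orbit of $W^\circ=\binom\Pi\Pi$.

By (13), $\Pi(\Pi\odot|\Pi|)=\lambda\Pi$ with $\lambda=\ell^2+o(1)$. For skew $K$, the function $\tau\mapsto\frac13\|\Pi e^{\tau K}\|_3^3$ thus has derivative $\lambda\operatorname{tr}\Pi K=0$ at $\tau=0$. By (14), its second derivative there is
$$2\sum_{ij}|\Pi_{ij}|(\Pi K)_{ij}^2-\lambda\|\Pi K\|_F^2\le\big(\ell^2(1-2\ell)+o(1)\big)\|\Pi K\|_F^2.$$
Fix $s$ so large that this coefficient is negative and $1/\ell\ge2-\varepsilon$. Then there is a closed ball $\mathcal B$ around $W^\circ$ in which no column vanishes, and in which $W^\circ$ is the unique maximizer of $\|W\|_3^3$ on the orbit.

Write $F_\alpha=F_0-\alpha\beta C_\alpha$, where $C_\alpha\to\frac13\|\cdot\|_3^3$ uniformly on $\mathcal B$ as $\alpha\to0$. Let $W_\alpha$ be any minimizer of $F_\alpha$ on $\mathcal B$. Comparing it with $W^\circ$ gives
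$$0\le F_0(W_\alpha)-F_0(W^\circ)\le\alpha\beta\big(C_\alpha(W_\alpha)-C_\alpha(W^\circ)\big).$$
Every accumulation point of $W_\alpha$ as $\alpha\to0$ therefore lies on the orbit and has cubic norm at least that of $W^\circ$. Hence it equals $W^\circ$.

For small $\alpha$, the minimum of $F_\alpha$ on $\partial\mathcal B$ thus exceeds $F_\alpha(W_\alpha)$. Trajectories that start near $W_\alpha$ never leave $\mathcal B$, so their limits have $h\ge(2-\varepsilon)r$ active neurons. $\square$
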